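# Donsker classes and U-processes of interpoint distances

Claude

*Autonomous unpublished manuscript*

*Abstract.* Counting the pairs of uniform points whose distance falls in a given set produces a degenerate U-process indexed by sets. For countable classes of sets, it is shown that the functional limit theorem for this process implies the Donsker property, and that the converse is false, even on the circle. A pregaussian class obeys the limit theorem if the logarithm of its expected number of traces on $m$ independent points is $o((m/\log m)^{1/2})$. The $o$ cannot be replaced by $O$. Convex sets provide examples.

*Key words and phrases.* U-statistics, Donsker classes, Gaussian chaos, equicontinuity, interpoint distances.

**1. Introduction.** The distances between independent uniform points on a circle are pairwise independent. Their empirical process therefore has the covariance of an ordinary empirical process, although its limit is not Gaussian. This paper asks whether the two processes converge over the same classes of sets.

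Take $\xi_1,\xi_2,\dots$ independent with distribution $P$ on $X$. Let $\phi$ be a symmetric measurable map from $X\otimes X$ into a space $Y$, and assume throughout that

$$\phi(x,\xi_1)\text{ has the same distribution }\mu\text{ for every }x\text{ in }X.\tag{1}$$

For uniform $P$, this holds for distance on a sphere and for the unordered pair $\{x-y,y-x\}$ on a torus. These are the settings of the goodness-of-fit statistics of Ripley (1976) and Silverman (1978). For a countable class $\mathscr C$ of measurable subsets of $Y$, define the degenerate U-process

$$Z_n(C)=n^{-1}\sum_{1\le i\ne j\le n}f_C(\xi_i,\xi_j),\qquad f_C(x,y)=\{\phi(x,y)\in C\}-\mu C.$$

(Sets double as indicator functions, and $\mathbb P$ denotes expectation as well as probability.)

Let $\zeta_1,\zeta_2,\dots$ be independent with distribution $\mu$. The class is *Donsker* if their empirical process, indexed by $\mathscr C$, obeys the functional central limit theorem. Write $\Delta_m$ for the number of traces $\{i\le m:\zeta_i\in C\}$ as $C$ runs through $\mathscr C$, and put

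$$H(m)=\log\mathbb P\Delta_m,\qquad R_n=\sum_{m=n}^{n^2}\big(H(m)/m\big)^2.\tag{2}$$

It is known that a pregaussian class is Donsker exactly when $H(m)=o(m^{1/2})$. We prove three results about $Z_n$.

- If $\mathscr C$ is pregaussian and $R_n\to0$, the functional limit theorem holds (Theorem 9). In particular, for such a class $H(m)=o((m/\log m)^{1/2})$ suffices.
- If the functional limit theorem holds, then $\mathscr C$ is Donsker (Theorem 13).
- On the circle, every sufficiently regular bound on $H$ that does not force $R_n\to0$ is met by a Donsker class for which the limit theorem fails (Theorem 16). One such bound is $O((m/\log m)^{1/2})$.

Thus $R_n\to0$ is best possible as a growth condition. We do not claim that it is necessary for each individual class.

Nolan and Pollard (1988) treated $Z_n$ on the circle, for a class of intervals, as an example of their limit theorem for degenerate U-processes. That theorem integrates the logarithm of an $\mathscr L^2$ covering number, where empirical processes need only its square root. The general entropy conditions of Arcones and Giné (1993) and de la Peña and Giné (1999, Chapter 5) keep the same power for kernels of order two. These conditions allow entropy of order $\varepsilon^{-r}$ for $r<1$. Under (1), Theorem 9 covers bracketing entropy of that order for every $r<2$, and indeed every class satisfying the bracketing condition of Dudley (1978). The recent chaos approximations of Cai and Hu (2026) concern maxima over finitely many kernels, with the logarithm of their number at most a small power of $n$.

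It matters that $\mathscr C$ consists of sets. On a circle of circumference 1, the functions $(\log k)^{-3/4}\cos 2\pi kt$, $k\ge2$, of the distance $t$ form a Donsker class, by Hoeffding's inequality. The limits of their U-statistics are independent centered exponential variables divided by $(\log k)^{3/4}$, which form an unbounded sequence.

**2. Main results.** The letter $K$ stands for a universal constant that may change from line to line. Define

$$d(C,C')^2=\mu(C\triangle C'),\qquad \sigma(C,C')^2=P\otimes P(f_C-f_{C'})^2=d(C,C')^2-(\mu C-\mu C')^2 .$$

Total boundedness means the same for $d$ as for $\sigma$. Let $q_{ab}(C)$ be the matrix of the integral operator with kernel $f_C$ in an orthonormal basis, and let $\{g_a\}$ be independent $N(0,1)$ variables. The finite dimensional distributions of $Z_n$ always converge to those of

$$Q(C)=\sum_{a,b}q_{ab}(C)\,(g_ag_b-\{a=b\}).$$

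Say that *the limit theorem holds* if $\mathscr C$ is totally bounded and $Z_n$ converges in distribution, for the supremum norm, to a version of $Q$ with bounded, $\sigma$-uniformly continuous paths. By Theorem 3 of Nolan and Pollard (1988) and the portmanteau theorem, this amounts to total boundedness together with

$$\lim_{\delta\to0}\limsup_n\mathbb P\Big\{\sup_{[\delta]}|Z_n(C)-Z_n(C')|>\eta\Big\}=0\quad\text{for each }\eta>0,\tag{3}$$

where $[\delta]$ is the set of pairs with $\sigma(C,C')<\delta$.

Let $W$ be the centered Gaussian process with covariance $\mu(C\cap C')$. The class is *pregaussian* if $W$ has bounded, $d$-uniformly continuous paths on $\mathscr C$.

THEOREM 4 [Giné and Zinn (1984), Talagrand (1988)]. *A countable class $\mathscr C$ is Donsker if and only if it is pregaussian and $H(m)=o(m^{1/2})$.*

The original condition is $\log\Delta_m=o_p(m^{1/2})$. The two forms agree because both $H(m)$ and the variance of $\log_2\Delta_m$ are at most $\mathbb P\log_2\Delta_m$ [Boucheron, Lugosi and Massart (2000)]. Notice that $H$ is nondecreasing and subadditive.

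We use standard Gaussian and Rademacher inequalities as found in Ledoux and Talagrand (1991). Write $M(p)$ for the least number of cells in a partition of $\mathscr C$ with $d^2\le p$ on each cell. By Sudakov's inequality, a pregaussian class has

$$p\log M(p)\to0\quad\text{as }p\to0.\tag{5}$$

For $r=1,2$ define

$$\gamma_r(T,d)=\inf\sup_{C\in T}\sum_{k\ge0}2^{k/r}\operatorname{diam}A_k(C).$$

The infimum is over nested partitions $\mathscr A_k$ of $T$ with $\mathscr A_0=\{T\}$ and $|\mathscr A_k|\le2^{2^k}$, and $A_k(C)$ is the cell containing $C$. The majorizing measure theorem states that $\gamma_2(T,d)$ and $\mathbb P\sup_TW$ agree up to universal factors [Talagrand (2014), Chapter 2]. We need the following familiar consequence.

LEMMA 6. *Let $\mathscr C$ be pregaussian and $\kappa>0$. There are nested countable partitions $\mathscr B_j$, $j\ge j_0$, with $\mathscr B_{j_0}$ finite and $d^2\le2^{-j}$ on each cell of $\mathscr B_j$, and weights $w_j(B)\ge1$, such that*

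$$\sum_{j>j_0}\sum_{B\in\mathscr B_j}e^{-w_j(B)}\le1,\qquad\sup_C\sum_{j>j_0}\big(2^{-j}w_j(B_j(C))\big)^{1/2}\le\kappa .$$

PROOF. Let $\mathscr B_{j_0}$ have $M=M(2^{-j_0})$ cells. Write $\omega$ for the expected supremum of $|W(C)-W(C')|$ over pairs with $d^2\le2^{-j_0}$. Within each cell choose partitions $\mathscr A_k$ for which the sums defining $\gamma_2$ are at most $K\omega$. Let $k_j$ be the first $k$ with $\operatorname{diam}A_k(C)\le2^{-j/2}$. Put $B_j(C)=A_{k_j}(C)$, with weight $2^{k_j+1}+j+\log M$.

The first inequality follows by counting cells. If $k_j=k\ge1$, then $2^{-j/2}<\operatorname{diam}A_{k-1}(C)$. Summation of geometric series therefore bounds the second sum by $K\omega+K2^{-j_0/2}(j_0+\log M)^{1/2}$. By (5) this is small for large $j_0$. □

The main tool is a bound on the degrees in a family of random graphs. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent with distribution $P$. For $D$ in $\mathscr D=\{C\triangle C':C,C'\in\mathscr C\}$, let $G(D)$ be the bipartite graph that joins row $i$ to column $j$ when $\phi(x_i,y_j)\in D$. For a set $I$ of $t$ rows, or of $t$ columns, write $\Gamma_D(I)$ for its number of neighbors, and put

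$$V_I=\sup_{D\in\mathscr D}\big[\Gamma_D(I)-4nt\,\mu D\big]\ge0 .$$

LEMMA 7. $\mathbb P\exp(V_I/12)\le\exp(2H(nt))$.

PROOF. Take $I$ to be a set of rows, and condition on the $x_i$. Let $e_1,\dots,e_n$ be independent fair 0–1 variables. Then $V_I/2\le\mathbb P_eV'$, where

$$V'=\sup_D\Big[\sum_je_j\max_{i\in I}\{\phi(x_i,y_j)\in D\}-2nt\,\mu D\Big].$$

One column at a time, replace the $j$th summand by $\max_{i\in I}\{\zeta_{ij}\in D\}$, with the $\zeta_{ij}$ independent and distributed as $\mu$. Each replacement makes the supremum stochastically larger.

To see this, fix the other terms, call their total $a_D$, and put $g(z)=\sup_D[a_D+\{z\in D\}]$. Both suprema are at least $\sup_Da_D$. For $v\ge\sup_Da_D$ and $p=\mu\{g>v\}$, the old supremum exceeds $v$ with probability at most $\frac12\min(1,tp)$, by (1). The new one does so with probability $1-(1-p)^t$, which is no smaller.

Put $N=nt$ and bound each maximum by a sum. Jensen's inequality, with a second sample $\{\zeta'_k\}$, gives

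$$\mathbb Pe^{V_I/12}\le\mathbb P\sup_De^{\Sigma_D/6},\qquad\Sigma_D=\sum_{k\le N}\big(\{\zeta_k\in D\}-2\{\zeta_k'\in D\}\big).$$

Fix the $2N$ points and interchange each pair $\zeta_k,\zeta_k'$ at random. Because $e^{1/3}+e^{-2/3}<2$, the average of $e^{\Sigma_D/3}$ is at most 1. The class $\mathscr D$ has at most $\Delta_{2N}^2$ traces, so by Cauchy–Schwarz the average of the supremum is at most $\Delta_{2N}$. Finally, $\mathbb P\Delta_{2N}\le e^{2H(N)}$. □

LEMMA 8. *For $n\ge2$ there are an event $\Omega_n$ of probability at least $1-n^{-2}$ and a nonrandom function $u$ such that*

(i) *on $\Omega_n$, for all $s\ge1$ and all $D\in\mathscr D$ with $16n\,\mu D\le s$, at most $u(s)$ vertices of $G(D)$ have degree $s$ or more;*

(ii) *for each $s_0\ge1$, the sum of $s\,u(s)$ over $s=s_0,2s_0,4s_0,\dots$ is at most $Kn(R_n+1/s_0)$.*

PROOF. We begin with a fact about any bipartite graph. *If every set of at most $t$ vertices from one side has fewer than $st/2$ neighbors, then at most $st$ vertices on each side have degree $s$ or more. There are none if $t=1$.*

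Let $U$ be the set of such rows, and suppose it is nonempty. Pick rows from $U$ for as long as one can be found that contributes at least $s/2$ new neighbors. Fewer than $t$ are picked. Their neighbors form a set $F$ with $|F|<st/2$, and every row of $U$ has at least $s/2$ neighbors in $F$. Sample $t$ columns from $F$ with replacement. Each row of $U$ is adjacent to the sample with probability at least $1-(1-1/t)^t>1/2$. Hence $|U|/2<st/2$. Columns are handled in the same way.

Now put $b(t)=24H(nt)+48t\log(en/t)$, and let $\Omega_n$ be the event that $V_I\le b(|I|)$ for all nonempty $I$. There are at most $2(en/t)^t$ sets of size $t$, and $(en/t)^t\ge en$. By Lemma 7, the complement of $\Omega_n$ has probability at most $2n(en)^{-3}$.

Let $t(s)$ be the first of $1,2,4,\dots$ for which either $t>n$ or $b(t)<st/4$. Put $u(s)=0$ if $t(s)=1$, and $u(s)=2s\,t(s)$ otherwise. Assertion (i) is trivial if $t(s)>n$. Otherwise it follows from the fact just proved.

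For (ii), suppose $t(s)=2t\ge2$. Then $t\le n$, $s\,u(s)=4s^2t$ and $b(t)\ge st/4$. Consequently

$$\text{either}\quad t\le en\,e^{-s/384}\quad\text{or}\quad s\le192H(nt)/t .$$

Terms of the first kind sum to at most $Kn/s_0$. Terms of the second kind with a given $t$ sum to at most $KH(nt)^2/t$. For $t\ge2$, monotonicity and subadditivity give

$$H(nt)^2/t\le8n\sum_{nt/2<m\le nt}\big(H(m)/m\big)^2 .$$

These ranges are disjoint and lie in $[n,n^2]$. The value of $H(nt)^2/t$ at $t=1$ is at most twice its value at $t=2$. □

The next proof chains the adjacency matrices, stopping separately at each vertex when its degree becomes too large. This combines the adaptive truncation of Ossiander (1987) with a device from the spectral theory of sparse graphs, the deletion of vertices of high degree [Feige and Ofek (2005)]. The square of a Gaussian chaining sum then controls the operator norms, as it does for a different family of chaos processes in Krahmer, Mendelson and Rauhut (2014).

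THEOREM 9. *Assume* (1), *and let $\mathscr C$ be countable.*

(i) *If $\mathscr C$ is Donsker, then for each $\eta>0$ there is a $\delta>0$ such that, for all large $n$,*

$$\mathbb P\sup_{[\delta]}|Z_n(C)-Z_n(C')|\le KR_n+\eta .$$

*Moreover $\mathbb P\sup_{\mathscr C}|Z_n|=o(\log n)$.*

(ii) *If $\mathscr C$ is pregaussian and $R_n\to0$, then the limit theorem holds.*

PROOF. Because $R_n\ge H(n)^2/(4n)$, the class in (ii) is Donsker by Theorem 4. It is therefore enough to prove (i).

Fix $\lambda\ge1$, put $L=32\lambda^3$, and apply Lemma 6 with $\kappa=\lambda^{-5/2}$. Choose one member of each cell of $\mathscr B_j$, and let $\pi_jC$ be the member chosen from $B_j(C)$. Set $\pi_j=\pi_{j_0}$ for $j<j_0$. For every integer $j$ put $s_j=Ln2^{-j}$, and define $J$ by $\lambda\le s_J<2\lambda$. Take $n$ so large that $J>j_0$.

Let $A_C$ be the $n\times n$ matrix with entries $\{\phi(x_i,y_k)\in C\}$ off the diagonal and zeros on it. Apply the decoupling inequality [de la Peña and Giné (1999), Theorem 3.1.1]. Then symmetrize in the $x_i$ and in the $y_k$, as (1) permits. With independent vectors $\varepsilon,\varepsilon'$ of random signs, this gives

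$$n\,\mathbb P\sup_C|Z_n(C)-Z_n(\pi_{j_0}C)|\le K\,\mathbb P\sup_C\big|\varepsilon^T(A_C-A_{\pi_{j_0}C})\varepsilon'\big| .\tag{10}$$

The complement of $\Omega_n$ contributes at most 1 to the last expectation. Fix a sample in $\Omega_n$.

Write $\deg_vD$ for the degree of a vertex $v$ in $G(D)$. Let $\tau_v$ be the first $j$ in $(j_0,J]$ for which $\deg_v(\pi_{j-1}C\triangle\pi_jC)>s_j$, with $\tau_v=J+1$ if there is none. Form $E_j$ from $A_{\pi_jC}-A_{\pi_{j-1}C}$ by setting to zero all rows and columns with $\tau_v\le j$.

The matrix $E_j$ depends on $C$ only through $B_j(C)$. Its entries are $0$ or $\pm1$, with at most $s_j$ nonzero entries in each row and column. Thus $\|E_j\|_{\rm op}\le s_j$ and $\|E_j\|_{\rm HS}^2\le ns_j$. The Hanson–Wright inequality [Rudelson and Vershynin (2013)] states that

$$\mathbb P\big\{|\varepsilon^TE\varepsilon'|>K(w^{1/2}\|E\|_{\rm HS}+w\|E\|_{\rm op})\big\}\le2e^{-w}.$$

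Apply it to each $j$ and each cell $B$ with $w=a\,w_j(B)$, where $a\ge1$. The exceptional probabilities sum to at most $2e^{1-a}$. Integration over $a$ gives

$$\mathbb P_{\varepsilon,\varepsilon'}\sup_C\sum_{j_0<j\le J}|\varepsilon^TE_j\varepsilon'|\le Kn(L^{1/2}\kappa+L\kappa^2)\le Kn/\lambda .\tag{11}$$

The remainder $A_C-A_{\pi_{j_0}C}-\sum_jE_j$ agrees at each position with $A_C-A_{\pi_{\tau-1}C}$, where $\tau$ is the smaller of the stopping times of that row and column. The sum of its absolute entries is therefore at most $\sum_vr_v$, where

$$r_v=\deg_v(C\triangle\pi_{\tau_v-1}C).$$

Fix an integer $l\le J$. Because $\mu(\pi_{j-1}C\triangle\pi_jC)\le2^{1-j}$ and $L\ge32$, Lemma 8 shows that at most $\sum_{j\le l}u(s_j)$ vertices have $\tau_v\le l$. If instead $\tau_v>l$, then

$$\deg_v(\pi_lC\triangle\pi_{\tau_v-1}C)\le\sum_{j>l}s_j=s_l .$$

For such a vertex, $r_v>2s_l$ forces $\deg_v(C\triangle\pi_lC)>s_l$. The set $C\triangle\pi_lC$ does not depend on $v$, so this happens for at most $u(s_l)$ vertices. Altogether,

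$$\#\{v:r_v>2s_l\}\le2\sum_{j\le l}u(s_j).$$

If $r_v>0$, then either $\tau_v\le J$ or $v$ is not isolated in $G(C\triangle\pi_JC)$. At most $8n^22^{-J}+V$ vertices are of the second kind, where $V$ is the sum of the $V_I$ for the set of all rows and the set of all columns. Lemma 7 gives $\mathbb PV\le48H(n^2)$. Sum the inequality

$$r_v\le2s_J\{r_v>0\}+\sum_{l\le J}2s_l\{r_v>2s_l\}$$

over $v$, and use Lemma 8(ii). Uniformly in $C$,

$$\sum_vr_v\le10\sum_{j\le J}s_ju(s_j)+2s_J\big(8ns_J/L+V\big)\le K(nR_n+n/\lambda+\lambda V).\tag{12}$$

By Theorem 4, $H(n^2)=o(n)$. Inequalities (10), (11) and (12) now yield

$$\mathbb P\sup_C|Z_n(C)-Z_n(\pi_{j_0}C)|\le K(R_n+1/\lambda)+o(1).$$

The second assertion of (i) follows, because $\mathscr B_{j_0}$ is finite and $H(m)=o(m^{1/2})$ implies $R_n=o(\log n)$.

For the first assertion, choose one pair in $[\delta]$ from each pair of cells of $\mathscr B_{j_0}$ that contains one. The increment of $Z_n$ over a chosen pair has second moment at most $2\delta^2$. The expected supremum over $[\delta]$ is therefore at most four times the last bound, plus $2\delta|\mathscr B_{j_0}|^2$. Take $\lambda$ large and then $\delta$ small. □

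Bracketing gives a simple way to check the conditions. Suppose $\mathscr C$ is covered by $e^{\beta(p)}$ brackets $\{C:C_1\subset C\subset C_2\}$ with $\mu(C_2\setminus C_1)\le p$, where $\beta$ is nonincreasing. Each bracket contributes at most $(1+p)^m$ to $\mathbb P\Delta_m$, so $H(m)\le\beta(p)+mp$. Thus $H(m)/m>2p$ for at most $\beta(p)/p$ values of $m$, and

$$\sum_m\big(H(m)/m\big)^2\le8\int_0^1\beta(p)\,dp .$$

Dudley's (1978) condition $\int_0^1\beta(x^2)^{1/2}dx<\infty$ makes $\mathscr C$ pregaussian. It also keeps $x\beta(x^2)^{1/2}$ bounded, and so makes the displayed integral finite. *That condition therefore implies the limit theorem for $Z_n$.*

For example, take differences of uniform points on the $k$-dimensional torus, $k\ge2$. Let $\mathscr C$ consist of the centrally symmetric convex polytopes in $(-\frac12,\frac12)^k$ with rational vertices. The process then counts close pairs simultaneously in a dense family of norms. Here $\beta(p)=O(p^{-(k-1)/2})$ [Bronshtein (1976)]. Removing arbitrary subfamilies of disjoint antipodal pairs of caps from a ball gives a lower bound of the same order for $\log M(p)$. For $k=2$ the limit theorem holds, although the $\mathscr L^2$ entropy has order $\varepsilon^{-1}$ and the covering integral of Nolan and Pollard diverges. For $k\ge3$ condition (5) fails, and the next theorem shows that the limit theorem fails with it.

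The rank used in the next proof is a measure-theoretic version of the mistake trees of Littlestone (1988). The counting argument that follows it is modeled on Kleitman and Winston (1982).

THEOREM 13. *Assume* (1), *and let $\mathscr C$ be countable. If the limit theorem holds, then $\mathscr C$ is Donsker.*

PROOF. We verify the conditions of Theorem 4.

*The class is pregaussian.* An almost surely bounded Gaussian chaos has an integrable supremum. Hence

$$\omega(\delta)=\mathbb P\sup_{[\delta]}|Q(C)-Q(C')|\to0\quad\text{as }\delta\to0.$$

Let $T$ be a finite subclass with $d$-diameter less than $\delta\le1/2$. With $\{g_b'\}$ an independent copy of $\{g_b\}$, put $S=\mathbb P\sup_T\sum q_{ab}(C)g_ag_b'$. This decoupled process is distributed like half the difference of two independent copies of $Q$, so $S\le\omega(\delta)$. Talagrand (2014, Section 8.2) shows that for any finite family of matrices

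$$\gamma_2(T,\|\cdot\|_{\rm HS})\le K\Big(S+\big(S\,\gamma_1(T,\|\cdot\|_{\rm op})\big)^{1/2}\Big).$$

The inequality passes to Hilbert–Schmidt operators by truncation.

On $T$ the Hilbert–Schmidt distance is $\sigma\ge d/2$. The operator distance is at most $d^2$: Schur's test and (1) give that bound for the uncentered kernels, and centering is a compression. Hence $\gamma_1(T,\|\cdot\|_{\rm op})\le\gamma_2(T,d)^2$, and

$$\gamma_2(T,d)\le KS+KS^{1/2}\gamma_2(T,d).$$

For small $\delta$ it follows that $\mathbb P\sup_TW\le K\omega(\delta)$. The bound extends to infinite $T$ by monotone convergence.

Finitely many such subclasses cover $\mathscr C$. Sudakov's inequality applied to each gives $\limsup_{p\to0}p\log M(p)\le K\omega(\delta)^2$, and so (5) holds. Now enlarge each of the $M(p)$ cells by a distance $p^{1/2}$, and apply Gaussian concentration to the oscillation of $W$ on each enlarged cell:

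$$\mathbb P\sup_{d^2\le p}|W(C)-W(C')|\le K\omega(4p^{1/2})+K(p\log M(p))^{1/2}\to0 .$$

Thus $\mathscr C$ is pregaussian.

*Small sets touch few rows.* Fix $0<\alpha<1/24$ and put $\mathscr D_m=\{D\in\mathscr D:\mu D\le\alpha/m\}$. For the graphs with $m$ rows and $m$ columns, we claim that there is an $m_0$ for which

$$\mathbb P\sup_{D\in\mathscr D_m}\#\{\text{nonisolated rows of }G(D)\}\le3\alpha m\quad\text{for all }m\ge m_0 .\tag{14}$$

Let $h$ range over the differences of indicators $C-C'$ with $C\triangle C'\in\mathscr D_m$. Put

$$F_h(x)=\sum_{j\le m}\varepsilon_j'h(\phi(x,y_j)),\qquad\Phi=\sup_h\Big|\sum_{i\le m}\varepsilon_iF_h(x_i)\Big| .$$

Replacing $h$ by $h-\mu h$ changes $\Phi$ by $O_p(1)$. Given the signs, the centered double sum splits into four rectangular blocks of constant sign. Twice the sum over a block equals the unnormalized U-statistic for its pooled rows and columns, minus those for its rows and for its columns. With probability tending to 1, all these sample sizes lie between $m/4$ and $2m$. Hence (3) gives $\Phi=o_p(m)$.

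By the Kahane and Paley–Zygmund inequalities, $\mathbb P_\varepsilon\{\Phi\ge\frac12\mathbb P_\varepsilon\Phi\}\ge1/K$. Thus $\mathbb P_\varepsilon\Phi=o_p(m)$ as well. With $\psi(t)=\min(|t|,1)$, the contraction inequality gives

$$\mathbb P\sup_h\Big|\sum_i\varepsilon_i\psi(F_h(x_i))\Big|\le\mathbb P\min(m,2\mathbb P_\varepsilon\Phi)=o(m).$$

By (1), $P\psi(F_h)\le\alpha$. Symmetrization in the $x_i$ therefore gives

$$\mathbb P\sup_h\sum_i\psi(F_h(x_i))\le\alpha m+o(m).$$

If row $i$ is not isolated in $G(C\triangle C')$, then $F_h(x_i)$ is a nonzero integer for at least half the choices of $\varepsilon'$. Moving the average over $\varepsilon'$ inside the supremum proves (14).

*A bound on ranks.* Fix $n=2^rm_0$. Call a finite sequence $\mathbf z$ in $Y$ *covered* if one member of $\mathscr D_n$ contains all its terms. For $m_0\le m\le n$, define the rank $v_m$ recursively. It is $-1$ for uncovered sequences and at least 0 for covered ones, and for $k\ge0$

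$$v_m(\mathbf z)\ge k+1\quad\text{if and only if}\quad\mu\{z:v_m(\mathbf z,z)\ge k\}\ge1/(2m).$$

Induction on $k$ shows that the sets $\{v_m\ge k\}$ are measurable and nested, that the order of the terms is irrelevant, and that deleting terms cannot lower the rank. We claim that the empty sequence has

$$v_m(\varnothing)\le24\alpha m .\tag{15}$$

Suppose $v_m(\varnothing)\ge l$, with $1\le l\le m$, and put $p=1/(2m)$. Explore the $m$ rows in turn, building a sequence $\mathbf z$ with $v_m(\mathbf z)\ge l-|\mathbf z|$. At the start $\mathbf z$ is empty and all $m$ columns are alive. At row $i$, let

$$B=\{z:v_m(\mathbf z,z)\ge l-|\mathbf z|-1\}$$

if $|\mathbf z|<l$, and $B=Y$ otherwise. Then $\mu B\ge p$, so $\chi_i=pB/\mu B$ takes values in $[0,1]$ and has integral $p$. Reveal $x_i$, and independently kill each live column $j$ with probability $\chi_i(\phi(x_i,y_j))$. If any are killed, reveal them and call the row a success. If also $|\mathbf z|<l$, append to $\mathbf z$ the value $\phi(x_i,y_j)$ for the first column killed.

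Given everything revealed before row $i$, the live $y_j$ are independent with density $w/Pw$, where

$$w(y)=\prod_{k<i}\big(1-\chi_k(\phi(x_k,y))\big),\qquad Pw\ge1-mp=\tfrac12 .$$

Given also $x_i$, each is killed with a probability $\theta(x_i)\le2p=1/m$. By (1) and Fubini's theorem, $P\theta=p$. If $m'$ columns are alive, the row succeeds with probability

$$P\big[1-(1-\theta)^{m'}\big]\ge m'p/2.$$

Also $\mathbb Pm'=m(1-p)^{i-1}\ge m/2$. The number $\Sigma$ of successes therefore has expectation at least $m/8$.

The final length of $\mathbf z$ is $\min(\Sigma,l)\ge\Sigma l/m$. Its terms come from distinct rows and lie in one member of $\mathscr D_n\subset\mathscr D_m$. By (14), $l/8\le3\alpha m$. Because $24\alpha<1$, this proves (15).

*Counting traces.* Put $m_i=2^im_0$. For covered $\mathbf z$ and $0\le i\le r$, the rank $v_{m_i}(\mathbf z)$ is finite by (15). Hence the set

$$Y_i(\mathbf z)=\{z:v_{m_i}(\mathbf z,z)\ge v_{m_i}(\mathbf z)\}$$

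has measure less than $1/m_{i+1}$.

Take any covered subset of a sample $\zeta_1,\dots,\zeta_N$, and start from $\mathbf z=\varnothing$. At stage $i=0,\dots,r$, keep appending to $\mathbf z$ an unused point of the subset that lies outside the current $Y_i(\mathbf z)$, until none is left. Each step lowers $v_{m_i}$, so stage $i$ uses at most $24\alpha m_i$ points. Assign the points that remain to stage $r+1$.

For $i\ge1$, the points of stage $i$ lie in a set of measure at most $1/m_i$ that is determined by the points of earlier stages. Sum over all assignments of indices to stages. The expected number of covered subsets is at most

$$(N+1)^{m_0}\,e^{N/(2n)}\prod_{i=1}^r\ \sum_{k\le24\alpha m_i}\frac{(N/m_i)^k}{k!}.$$

Suppose $N\le\alpha n^2$. For $0<\theta\le1$ we have $\sum_{k\le l}x^k/k!\le\theta^{-l}e^{\theta x}$. With $\theta=(m_i/n)^2$, the logarithm of the $i$th factor is at most $48\alpha m_i\log(n/m_i)+\alpha m_i$. These bounds sum to at most $K\alpha n$.

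Each trace of $\mathscr C$ differs by a covered subset from the trace of one of $M(\alpha/n)$ fixed sets. Hence

$$H(N)\le\log M(\alpha/n)+m_0\log(N+1)+K\alpha n .$$

For large $N$ choose $r$ so that $N\le\alpha n^2\le4N$. By (5), $\limsup H(N)/N^{1/2}\le K\alpha^{1/2}$. Let $\alpha$ tend to 0. □

The circle shows that the term $R_n$ in Theorem 9 cannot be removed. Distances among $k$ points can be arranged to match only about $k$ independent values, yet they can account for many more of the $\phi(\xi_i,\xi_j)$. In the construction below, an independent sample is affected mainly by one length scale, whereas $Z_n$ accumulates contributions from about $\log n$ scales.

THEOREM 16. *Let $P$ be uniform on a circle of circumference 1, and let $\phi$ be arc distance. Let $\rho:[1,\infty)\to(0,\frac12]$ decrease to 0, with $t^{1/4}\rho(t)$ nondecreasing. There is a countable Donsker class $\mathscr C$ of finite unions of intervals, containing the empty set, such that*

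(i) $H(m)\le Km^{1/2}\rho(m)$ *for all large $m$;*

(ii) $\displaystyle\sup\{Z_n(C):C\in\mathscr C,\ \mu C\le n^{-2}\}\ge K^{-1}\sum_{m=n}^{n^2}\rho(m)^2/m-o_p(1)$.

*The limit theorem fails for this class whenever the sum in* (ii) *does not tend to 0.*

PROOF. Here $\mu$ is uniform on $[0,\frac12]$. For $j\ge1$ put

$$\rho_j=\rho(4^j),\qquad k_j=2^j\rho_j,\qquad p_j=2^{-j}\rho_j,\qquad I_j=(p_j/2,p_j].$$

Then $k_{j+1}\ge2^{1/2}k_j$ and $p_{j+1}\le p_j/2$. The $I_j$ are disjoint, and $\mu I_j=p_j$.

Cut the circle into $2^{20j}$ equal arcs. Let $\mathscr C_j$ consist of the sets $I_j\cap\phi(A\times A)$, where $A$ is a union of at most $k_j$ of these arcs. Then $|\mathscr C_j|\le2^{40jk_j}$, and each member has measure at most $4k_j^22^{-20j}\le2^{-18j}$. Let $\mathscr C$ consist of all finite unions $\bigcup_jC_j$ with $C_j\in\mathscr C_j$.

The expectations $\mathbb P\max_{\mathscr C_j}|W|\le K2^{-9j}(1+jk_j)^{1/2}$ are summable. The series $W(C)=\sum_jW(C\cap I_j)$ therefore converges uniformly, almost surely. Its terms are bounded and uniformly continuous, so $\mathscr C$ is pregaussian.

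For (i), let $4^i\le m<4^{i+1}$, and write $\Delta^{(j)}$ for the number of traces of $\mathscr C_j$. By the remark after Theorem 4, $H(m)\le\sum_j\mathbb P\log_2\Delta^{(j)}$. Split the sum into three ranges.

For $j>i$, bound $\log_2\Delta^{(j)}$ by the number of sample points in $I_j$. These terms contribute at most $mp_i\le4k_i$.

For $2^{8j}<m$, bound $\Delta^{(j)}$ by $|\mathscr C_j|$. These terms contribute $O(m^{1/8}\log m)$.

For the remaining $j$, count separately the traces with at most $4k_j$ points and the members of $\mathscr C_j$ that contain more:

$$\mathbb P\Delta^{(j)}\le\sum_{k\le4k_j}\frac{(mp_j)^k}{k!}+2^{40jk_j}(m2^{-18j})^{4k_j}\le(m/4^j)^{4k_j}e^{k_j}+1 .$$

These terms contribute at most $K\sum_{j\le i}[1+(i-j+1)k_j]\le K(i+k_i)$.

Because $k_i$ is at least a positive multiple of $m^{1/4}$ and at most $m^{1/2}\rho(m)$, assertion (i) follows. By Theorem 4 the class is Donsker.

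For (ii), consider only those $j$ with $16n\le4^j\le n^2$. For each, fix an arc $F_j$ of length $\ell_j=k_j/(2n)$, so that $8p_j\le\ell_j\le1/4$. By Chebyshev's inequality, $F_j$ contains more than $k_j$ of $\xi_1,\dots,\xi_n$ with probability at most $2/k_j$. The sum of these probabilities tends to 0.

Off the exceptional events, cover the observations in each $F_j$ by at most $k_j$ of the $2^{20j}$ arcs. Let $C_j$ be the resulting member of $\mathscr C_j$, and put $C=\bigcup_jC_j$. Then $\mu C\le n^{-2}$ and

$$nZ_n(C)\ge\sum_jU_j-1,$$

where $U_j$ counts the ordered pairs of observations in $F_j$ whose distance lies in $I_j$.

The kernel of $U_j$ has sections of measure at most $p_j$. Its expectation lies between $\ell_jp_j/2$ and $\ell_jp_j=\rho_j^2/(2n)$. Hence

$$\mathbb PU_j\ge(n-1)\rho_j^2/4,\qquad\operatorname{var}U_j\le K(n^3\ell_jp_j^2+n^2\ell_jp_j)\le Kn^{3/2}.$$

There are $O(\log n)$ values of $j$, so $Z_n(C)\ge\frac18\sum_j\rho_j^2-o_p(1)$. The sum of $\rho(m)^2/m$ over $4^j\le m<4^{j+1}$ is at most $3\rho_j^2$. These blocks cover $[64n,n^2]$, and the terms with $n\le m<64n$ contribute $o(1)$. This proves (ii).

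Because $Z_n(\varnothing)=0$, assertion (ii) contradicts (3) unless the sum tends to 0. □

For $\rho(t)=(4+\log t)^{-1/2}$ the sum in (ii) tends to $\log2$. The limit theorem thus fails for a Donsker class with $H(m)=O((m/\log m)^{1/2})$, although by Theorem 9 it holds for every countable Donsker class with $H(m)=o((m/\log m)^{1/2})$.

In general the sum is at least $\rho(n^2)^2\log n$, and $\rho$ may tend to 0 arbitrarily slowly. The bound $o(\log n)$ in Theorem 9 therefore cannot be improved. In particular, the Kolmogorov–Smirnov statistic $\sup_{\mathscr C}|Z_n|$ can tend to infinity in probability over a class for which the corresponding statistic of an independent sample converges in distribution.
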